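\documentclass[times,sort,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newenvironment{myproof}[1]{\par\medskip\noindent\textbf{Proof of #1.}\ }{\hfill$\square$\par}

\newcommand{\mR}{\mathbb R}
\newcommand{\mC}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\bSig}{\boldsymbol\Sigma}
\newcommand{\brho}{\boldsymbol\rho}
\newcommand{\btau}{\boldsymbol\tau}
\newcommand{\bI}{\mathbf I}
\newcommand{\X}{\mathbf X}
\newcommand{\R}{\mathbf R}
\newcommand{\A}{\mathbf A}
\newcommand{\W}{\mathbf W}
\newcommand{\T}{\mathbf T}
\newcommand{\M}{\mathbf M}
\newcommand{\trans}{^\top}

\begin{document}
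\begin{frontmatter}
\title{A determinant proof of the limiting spectral distribution of large dimensional Spearman's rank correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short and self-contained proof of a theorem of Wu and Wang: for Gaussian observations with correlated features, the limiting spectral distribution of Spearman's rank correlation matrix is a generalized Mar\v{c}enko--Pastur law. Once the ranks are replaced by population scores, a regularized determinant has an exactly computable expectation, and it is close to that expectation on the logarithmic scale. The Mar\v{c}enko--Pastur equation is the condition that locates the dominant terms of the exact formula. No result from random matrix theory is used. In dimension $p$, the spectral norm of the population correlation matrix need only be $o(p)$, rather than bounded.
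\end{abstract}
\end{frontmatter}

\section{Introduction}
Rank correlations are a standard way to measure dependence in high dimensional data with heavy tails. They need no moment conditions, and increasing transformations of the features leave them unchanged \cite{liu}. When the dimension $p$ is comparable to the sample size $n$, the basic description of their eigenvalues is the limiting spectral distribution (LSD), which for sample covariance matrices was found by Mar\v{c}enko and Pastur \cite{mp} and Silverstein \cite{silverstein}.

For independent features, Bai and Zhou \cite{baizhou} obtained the LSD of Spearman's matrix, and Bandeira et al.\ \cite{bandeira} that of Kendall's matrix. For correlated features, Li et al.\ \cite{li} treated Kendall's matrix and Wu and Wang \cite{wuwang} treated Spearman's matrix. The main result of the latter paper, its Theorem 3, says that for $N(\mathbf 0,\bSig)$ data the LSD is the generalized Mar\v{c}enko--Pastur law with population matrix $(6/\pi)\arcsin(\bSig/2)$. More recently, D\"ornemann et al.\ \cite{dornemann} allowed ties, and Bouchaud et al.\ \cite{bouchaud} studied dependence through a latent variable.

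Technically, Wu and Wang replace the ranks by population scores, bound the variance of quadratic forms in the scores by the Poincar\'e inequality, and apply the general theorem of \cite{baizhou}. Most of the work lies in that theorem. Its proof needs a martingale bound for the Stieltjes transform, leave-one-out estimates for the resolvent, and the passage from an approximate fixed point equation to its solution. The alternatives known to us also rest on resolvent estimates. These include the concentration arguments of El Karoui \cite{elkaroui}, who covers Gaussian copulas, and of Louart and Couillet \cite{louart}. The shortest, due to Yaskov \cite{yaskovshort}, is for the identity population matrix, and his general version \cite{yaskovuniv} reduces the problem to the Gaussian Mar\v{c}enko--Pastur theorem.

In this paper, we keep the replacement of ranks by scores and remove the resolvent analysis. Let $\W_n$ be the sample covariance matrix of the scores, and let $D_n=\det(s\bI_p+\W_n)$ for $s>0$. The proof rests on two facts. First, $\E D_n$ is an explicit sum of nonnegative terms which involves only the covariance matrix of the scores, so its growth rate is that of its largest term. Second, $\log D_n$ is a Lipschitz function of the data with a constant that does not depend on $n$ or $p$, which gives $\log D_n=\log\E D_n+o(p)$. Differentiating the common limit in $s$ yields the Mar\v{c}enko--Pastur equation. We prove both facts in full. Apart from textbook analysis and probability, we quote only Hoeffding's inequality for the binomial distribution.

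The ingredients have a history. The expectation of a sample generalized variance is classical \cite{vaart}, and expansions in principal minors are used to bound channel capacities \cite{zhang}. The comparison of a random determinant with its mean through concentration appears in Barvinok \cite{barvinok} and Friedland et al.\ \cite{friedland}. Closest to our method are Chen et al.\ \cite{chen}, who combine concentration with the distribution-free value of $\E D_n$ for matrices with independent entries, and Dinh and Vu \cite{dinh}, who derive large deviation bounds for the spectrum from the second moment of the characteristic polynomial. Our concentration step is the argument of Maurey and Pisier \cite{pisier}, applied to a spectral statistic in the manner of Guionnet and Zeitouni \cite{gz}. The limit of $p^{-1}\log D_n$ is, up to normalization, the known Shannon transform of the generalized Mar\v{c}enko--Pastur law \cite{tulino}. It is usually computed from that law. Our contribution is to compute it directly, for dependent features, and to deduce the law from it.

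Section \ref{sec2} introduces Spearman's matrix and the scores. Section \ref{sec3} computes the expected determinant, and Section \ref{sec4} states the concentration bound and the main theorem. Section \ref{sec5} discusses the scope of the argument. The proofs are in the Appendix.

\section{Spearman's rank correlation matrix}\label{sec2}
We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the spectral, Frobenius and entrywise maximum norms, and $\Phi$ for the standard normal distribution function. The empirical spectral distribution $F^{\M}$ of a symmetric $p\times p$ matrix $\M$ puts mass $1/p$ at each eigenvalue. Limits are taken as $n\to\infty$ with $p=p(n)$, and distributions converge in the weak sense.

Throughout, $\X_1,\ldots,\X_n$ are independent $N(\mathbf 0,\bSig)$ vectors in $\mR^p$, where $\bSig$ has unit diagonal and may be singular. They form the rows of $\X=(x_{ij})_{n\times p}$. Almost surely no column has ties. If $r_{ij}$ is the rank of $x_{ij}$ within column $j$, Spearman's rank correlation matrix is
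\begin{align*}
\brho_n=\frac1n\R\trans\R,\qquad \R=\left(\sqrt{\frac{12}{n^2-1}}\Big(r_{ij}-\frac{n+1}{2}\Big)\right)_{n\times p}.
\end{align*}
Its diagonal entries are one, so $\tr(\brho_n)=p$.

The rows of $\R$ are dependent. As in \cite{wuwang}, we compare them with the independent rows $\A_1\trans,\ldots,\A_n\trans$ of the score matrix
\begin{align*}
\A=(a_{ij})_{n\times p},\qquad a_{ij}=\sqrt3\,\{2\Phi(x_{ij})-1\},
\end{align*}
where we have absorbed the factor $\sqrt3$ into the scores. Put
\begin{align*}
\W_n=\frac1n\A\trans\A,\qquad \T=\E(\A_1\A_1\trans),\qquad D_n(s)=\det(s\bI_p+\W_n),\quad s>0.
\end{align*}

\begin{proposition}\label{prop1}
We have $\T=(6/\pi)\arcsin(\bSig/2)$, with the function applied entrywise. In particular $\tr(\T)=p$. If $p/n\to y\in(0,\infty)$, then for each $s>0$,
\begin{align*}
\frac1p\log\det(s\bI_p+\brho_n)-\frac1p\log D_n(s)\to0,\quad\text{almost surely}.
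\end{align*}
\end{proposition}

It therefore suffices to study the single random variable $D_n(s)$.

\section{Expected determinant of the score covariance matrix}\label{sec3}
When a principal minor of $\W_n$ is expanded over the observations, the terms with a repeated observation vanish. What remains is a multiple of a U-statistic for the same minor of $\T$. This gives an exact formula, however the features depend on one another.

\begin{proposition}\label{prop2}
Let $e_k$ be the $k$th elementary symmetric polynomial in the eigenvalues of $\T$, with $e_0=1$. Then
\begin{align}\label{exact}
\E D_n(s)=\sum_{k=0}^p s^{p-k}e_k\prod_{i=0}^{k-1}\Big(1-\frac in\Big).
\end{align}
\end{proposition}

Suppose now that $p/n\to y\in(0,\infty)$ and that $F^{\T}$ converges to a probability distribution $H$. Then $H$ lives on $[0,\infty)$ and has mean at most one. For $s>0$, let $\kappa_s\in(0,1]$ be the unique positive solution of
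\begin{align}\label{kappa}
\kappa+y\int\frac{\kappa t}{s+\kappa t}\,dH(t)=1.
\end{align}
It exists because the left side is continuous and strictly increasing in $\kappa\ge0$, vanishes at $0$, and is at least $1$ at $1$. Define
\begin{align*}
\Psi(s,\kappa)=\int\log(s+\kappa t)\,dH(t)+\frac{\kappa-1-\log\kappa}{y},\qquad s,\kappa>0.
\end{align*}
Since $y\kappa\,\partial_\kappa\Psi$ is the left side of \eqref{kappa} minus one,
\begin{align}\label{min}
\Psi(s,\kappa_s)\le\Psi(s,\kappa)\quad\text{for all }\kappa>0.
\end{align}
The terms with $k$ close to $n(1-\kappa_s)$ determine the growth of \eqref{exact}, and they give the following limit.

\begin{proposition}\label{prop3}
If $p/n\to y\in(0,\infty)$ and $F^{\T}\to H$, then $p^{-1}\log\E D_n(s)\to\Psi(s,\kappa_s)$ for each $s>0$.
\end{proposition}

\section{Limiting spectral distribution}\label{sec4}
The next result passes from the expected determinant to the determinant itself. Its bound involves the dimensions only through $\|\bSig\|$.

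\begin{proposition}\label{prop4}
For all $s,u>0$,
\begin{align*}
\Pr\big(|\log D_n(s)-\log\E D_n(s)|>u\big)\le2\exp\big(3\|\bSig\|/s-u\big).
\end{align*}
\end{proposition}

For a distribution $F$ on $[0,\infty)$, the Stieltjes transform $m(z)=\int(x-z)^{-1}dF(x)$ is analytic on $\mC\setminus[0,\infty)$ and determines $F$. Moreover, $m(-s)$ is the derivative of $\int\log(s+x)\,dF(x)$ with respect to $s$. Propositions \ref{prop1}, \ref{prop3} and \ref{prop4} give the limit of this integral for $F^{\brho_n}$, and so they lead to the main theorem. We write $\mC^+$ for the open upper half plane.

\begin{theorem}\label{thm}
Let $\X_1,\ldots,\X_n$ be independent $N(\mathbf 0,\bSig)$ vectors in $\mR^p$, where $\bSig$ has unit diagonal. Suppose that
\begin{enumerate}[label=$\mathrm{(\roman*)}$]
\item $p/n\to y\in(0,\infty)$;
\item $\|\bSig\|=o(p)$;
\item the empirical spectral distribution of $(6/\pi)\arcsin(\bSig/2)$ converges to a probability distribution $H$.
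\end{enumerate}
Then, almost surely, $F^{\brho_n}$ converges to a non-random probability distribution $F$ whose Stieltjes transform $m=m(z)$ satisfies
\begin{align}\label{mp}
m=\int\frac{dH(t)}{t(1-y-yzm)-z},\qquad z\in\mC^+.
\end{align}
\end{theorem}

Theorem 3 of \cite{wuwang} is the case in which $\|\bSig\|$ is bounded. Because $\|\bSig\|^2\le\tr(\bSig^2)\le p\|\bSig\|$, condition (ii) is equivalent to $\tr(\bSig^2)=o(p^2)$. Strictly increasing transformations of the features preserve the ranks, so the theorem also holds for the non-paranormal model of \cite{liu}. The following example has unbounded $\|\bSig\|$.

\begin{example}
Split the features into independent blocks of size $b$, with a common correlation $r\in(0,1)$ inside each block. Let $b\to\infty$ and $b=o(p)$. Then $\|\bSig\|=1+(b-1)r$ satisfies (ii). All but $p/b$ eigenvalues of $\T$ equal $c=1-(6/\pi)\arcsin(r/2)$, so $H$ is the point mass at $c$. The LSD of $\brho_n$ is the standard Mar\v{c}enko--Pastur law rescaled by $c$.
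\end{example}

\section{Discussions}\label{sec5}
We add four comments. None of them is needed for the proof of Theorem \ref{thm}.
\begin{itemize}
\item \emph{Uniqueness.} Equation \eqref{mp} characterizes $F$ among distributions on $[0,\infty)$. Suppose that the Stieltjes transform $\tilde m$ of such a distribution solves it. The number $1-y+ys\tilde m(-s)$ tends to one as $s\to\infty$, so it is positive for large $s$. Letting $z\to-s$ in \eqref{mp} shows that it solves \eqref{kappa}, and hence equals $\kappa_s$. Thus $\tilde m(-s)$ is determined for all large $s$, and so is $\tilde m$.

\item \emph{The improved Spearman matrix.} Wu and Wang also consider the matrix $\tilde\brho_n$ given by $(n+1)\brho_n=3\btau_n+(n-2)\tilde\brho_n$, where $\btau_n$ is Kendall's matrix. Since $\btau_n$ is positive semidefinite with trace $p$, the ordered eigenvalues of $\brho_n$ exceed those of $(n-2)\tilde\brho_n/(n+1)$ by nonnegative amounts with total $3p/(n+1)=O(1)$. Theorem \ref{thm} therefore holds for $\tilde\brho_n$ too, with almost sure convergence.

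\item \emph{Condition (ii).} The weaker condition is a by-product of the proof. It can also be reached by combining the Poincar\'e inequality with Theorem 2.2 of \cite{yaskovuniv}. It cannot simply be deleted: when all pairs of features have the same correlation $r\in(0,1)$, $H$ is a point mass, but the LSD found in \cite[Section 4.2.2]{bouchaud} is not a rescaled standard Mar\v{c}enko--Pastur law.

\item \emph{Scope.} Propositions \ref{prop2} and \ref{prop3} use only that the rows of $\A$ are independent and identically distributed with second moment matrix $\T$ of trace $p$. Proposition \ref{prop4} uses that the scores are Lipschitz functions of Gaussian variables. The argument thus replaces the theorem of \cite{baizhou} for this model, but does not reprove it in its full generality.
\end{itemize}

\section{Appendix}
We begin with two elementary lemmas.

\begin{lemma}\label{lem1}
For $s>0$ and $\M\in\mR^{n\times p}$, let $\ell(\M)=\log\det(s\bI_p+\M\trans\M/n)$. Then $\|\nabla\ell(\M)\|_2\le s^{-1/2}$.
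\end{lemma}

\begin{myproof}{Lemma \ref{lem1}}
The gradient is $(2/n)\M(s\bI_p+\M\trans\M/n)^{-1}$. It has at most $n$ nonzero singular values. Each is of the form $2\sigma/\{\sqrt n(s+\sigma^2)\}\le(ns)^{-1/2}$, where $\sigma$ is a singular value of $\M/\sqrt n$.
\end{myproof}

\begin{lemma}\label{lem2}
Let $G_n$ be distributions on $[0,\infty)$ with mean one, converging to $G$. Then $\int\log(s+\kappa x)\,dG_n(x)\to\int\log(s+\kappa x)\,dG(x)$ for all $s,\kappa>0$.
\end{lemma}

\begin{myproof}{Lemma \ref{lem2}}
The integrand is continuous. The range $x>L$ contributes at most $\sup_{x>L}|\log(s+\kappa x)|/x$, which tends to zero as $L\to\infty$, uniformly in $n$.
\end{myproof}

\begin{myproof}{Proposition \ref{prop1}}
Each $a_{1j}$ is uniform on $[-\sqrt3,\sqrt3]$, so $T_{jj}=1=(6/\pi)\arcsin(1/2)$. For $j\ne l$, take standard normal variables $\xi,\eta$ independent of each other and of $\X_1$. Conditioning on $\X_1$ shows that
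\begin{align*}
T_{jl}=3\,\E\{\sign(x_{1j}-\xi)\sign(x_{1l}-\eta)\}.
\end{align*}
The two differences have correlation $\Sigma_{jl}/2=\cos\theta$ for some $\theta\in[0,\pi]$. Up to scale, they are distributed as the projections of a standard normal vector in the plane on two directions at angle $\theta$. Their signs differ with probability $\theta/\pi$, whence $T_{jl}=3(1-2\theta/\pi)=(6/\pi)\arcsin(\Sigma_{jl}/2)$.

Next put $v_{ij}=(r_{ij}-1)/(n-1)$, so that
\begin{align*}
R_{ij}=\sqrt{\frac{n-1}{n+1}}\,\sqrt3\,(2v_{ij}-1).
\end{align*}
Given $x_{ij}$, the variable $r_{ij}-1$ is binomial with parameters $n-1$ and $\Phi(x_{ij})$. Hoeffding's inequality \cite{hoeffding} states that a binomial proportion from $N$ trials deviates from its mean by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$. Hence
\begin{align*}
\Pr\Big(\max_{i,j}|v_{ij}-\Phi(x_{ij})|>\epsilon\Big)\le2np\,e^{-2(n-1)\epsilon^2}.
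\end{align*}
By the Borel--Cantelli lemma, $\|\R-\A\|_\infty\to0$ almost surely. Lemma \ref{lem1} now gives
\begin{align*}
\frac1p|\ell(\R)-\ell(\A)|\le\frac{\|\R-\A\|_2}{p\sqrt s}\le\sqrt{\frac{n}{ps}}\,\|\R-\A\|_\infty\to0,\quad\text{almost surely},
\end{align*}
which is the assertion.
\end{myproof}

\begin{myproof}{Proposition \ref{prop2}}
Let a subscript $J\subset\{1,\ldots,p\}$ denote the corresponding subvector or principal submatrix. For $J=\{j_1<\cdots<j_k\}$, the column of $(\W_n)_J$ indexed by $j$ is $n^{-1}\sum_ia_{ij}\A_{i,J}$. The determinant is linear in each column, so
\begin{align*}
\det(\W_n)_J=\frac1{n^k}\sum_{i_1,\ldots,i_k=1}^n\det\big(a_{i_1j_1}\A_{i_1,J},\ldots,a_{i_kj_k}\A_{i_k,J}\big).
\end{align*}
If two of the indices $i_1,\ldots,i_k$ coincide, two columns are proportional and the term vanishes. In each of the other $n(n-1)\cdots(n-k+1)$ terms, the columns are independent and their means are the columns of $\T_J$. Such a term has expectation $\det\T_J$. Therefore
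\begin{align*}
\E\det(\W_n)_J=\det\T_J\prod_{i=0}^{k-1}\Big(1-\frac in\Big).
\end{align*}
Now use $D_n(s)=\sum_Js^{p-|J|}\det(\W_n)_J$ and $\sum_{|J|=k}\det\T_J=e_k$.
\end{myproof}

\begin{myproof}{Proposition \ref{prop3}}
Write $\kappa=\kappa_s$, and let $\lambda_1,\ldots,\lambda_p\ge0$ be the eigenvalues of $\T$. Let $K$ be a sum of $p$ independent Bernoulli variables with means $\kappa\lambda_j/(s+\kappa\lambda_j)$. Then $\Pr(K=k)=s^{p-k}\kappa^ke_k/\det(s\bI_p+\kappa\T)$, and \eqref{exact} becomes
\begin{align}\label{tilt}
\E D_n(s)=\det(s\bI_p+\kappa\T)\,\E c_K,\qquad c_k=\prod_{i=0}^{k-1}\frac{1-i/n}{\kappa}\ge0.
\end{align}
The $i$th factor of $c_k$ exceeds one exactly when $i<n(1-\kappa)$, and $c_k=0$ for $k>n$. So $c_k$ is largest at $k_n^*=\lceil n(1-\kappa)\rceil$.

The choice of $\kappa$ centres $K$ at the same place, since \eqref{kappa} gives $\E K/n\to1-\kappa$. As $\var(K)\le p/4$, Chebyshev's inequality gives $\Pr(|K-\E K|\le\sqrt p)\ge3/4$. Since $K$ takes at most $p+1$ values, some integer $k_n$ within $\sqrt p$ of $\E K$ has probability at least $3/\{4(p+1)\}$. Thus
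\begin{align*}
\frac{3}{4(p+1)}\,c_{k_n}\le\E c_K\le c_{k_n^*}.
\end{align*}
Both $k_n/n$ and $k_n^*/n$ tend to $1-\kappa<1$. Hence $n^{-1}\log c_{k_n}$ and $n^{-1}\log c_{k_n^*}$ are Riemann sums with the same limit, and
\begin{align*}
\frac1n\log\E c_K\to\int_0^{1-\kappa}\log\frac{1-x}{\kappa}\,dx=\kappa-1-\log\kappa.
\end{align*}
Finally, $p^{-1}\log\det(s\bI_p+\kappa\T)\to\int\log(s+\kappa t)\,dH(t)$ by Lemma \ref{lem2}. Insert these two limits into \eqref{tilt}.
\end{myproof}

\begin{myproof}{Proposition \ref{prop4}}
Write $D=D_n(s)$, and regard $\log D=\ell(\A)$ as a smooth function $f(\X)$. The map $x\mapsto\sqrt3\{2\Phi(x)-1\}$ has derivative between $0$ and $\sqrt{6/\pi}$, so Lemma \ref{lem1} gives $\|\nabla f\|_2^2\le6/(\pi s)$.

We follow Maurey and Pisier \cite{pisier}. Let $\X'$ be an independent copy of $\X$, and set $\X_\theta=\X\sin\theta+\X'\cos\theta$ and $\X'_\theta=\X\cos\theta-\X'\sin\theta$. For each $\theta$, the pair $(\X_\theta,\X'_\theta)$ has the law of $(\X,\X')$. With the Frobenius inner product,
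\begin{align*}
f(\X)-f(\X')=\int_0^{\pi/2}\langle\nabla f(\X_\theta),\X'_\theta\rangle\,d\theta.
\end{align*}
Given $\X$, the variable $\langle\nabla f(\X),\X'\rangle$ is centred normal with variance at most $\|\bSig\|\,\|\nabla f(\X)\|_2^2$. By Jensen's inequality for the average over $\theta$,
\begin{align*}
\E D\cdot\E D^{-1}=\E e^{f(\X)-f(\X')}\le\E\exp\Big(\frac\pi2\langle\nabla f(\X),\X'\rangle\Big)\le\exp\Big(\frac{\pi^2}{8}\cdot\frac{6\|\bSig\|}{\pi s}\Big)\le e^{3\|\bSig\|/s}.
\end{align*}
Markov's inequality, applied to $D$ and to $D^{-1}$, gives
\begin{align*}
\Pr(D>e^u\E D)\le e^{-u},\qquad\Pr(D<e^{-u}\E D)\le e^{-u}\,\E D\cdot\E D^{-1}.
\end{align*}
Adding these bounds proves the proposition.
\end{myproof}

\begin{myproof}{Theorem \ref{thm}}
Take $u=\epsilon p$ in Proposition \ref{prop4}. By (i) and (ii), the bound is summable in $n$ for every $\epsilon>0$. The Borel--Cantelli lemma and Propositions \ref{prop1} and \ref{prop3} then show that, almost surely,
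\begin{align}\label{loglimit}
\int\log(s+x)\,dF^{\brho_n}(x)\to\Psi(s,\kappa_s)\quad\text{for all rational }s>0.
\end{align}
Fix an outcome for which this holds.

\emph{Convergence.} The distributions $F^{\brho_n}$ live on $[0,\infty)$ and have mean one, so they are tight. Let $F$ be any subsequential limit, let $m$ be its Stieltjes transform, and fix a rational $s>0$. The function
\begin{align*}
u\mapsto\Psi(u,\kappa_s)-\int\log(u+x)\,dF(x)
\end{align*}
is differentiable on $(0,\infty)$. By Lemma \ref{lem2} and \eqref{loglimit}, it equals $\Psi(u,\kappa_s)-\Psi(u,\kappa_u)$ at rational $u$. By \eqref{min} and continuity it is nonnegative everywhere, and it vanishes at $u=s$. Its derivative at $s$ is therefore zero:
\begin{align}\label{real}
m(-s)=\int\frac{dH(t)}{s+\kappa_st}.
\end{align}
The right side depends on neither the subsequence nor the outcome. By the identity theorem, these values determine $m$, and hence $F$. So $F^{\brho_n}$ converges almost surely to a non-random $F$.

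\emph{The equation.} Put
\begin{align*}
w(z)=1-y-yzm(z)=1-y\int\frac{x}{x-z}\,dF(x).
\end{align*}
By \eqref{real} and \eqref{kappa}, $w(-s)=\kappa_s$ for rational $s>0$. Thus \eqref{real} is exactly equation \eqref{mp} at $z=-s$, and by continuity $w\ge0$ on the negative axis.

It remains to continue the equation to $\mC^+$. If $\Im z>0$, then $\Im w(z)\le0$. If $\Re z<0$, then $|x-z|\ge x-\Re z$ gives $\Re w(z)\ge w(\Re z)\ge0$. On the connected open set $\Omega=\{\Im z>0\}\cup\{\Re z<0\}$ we therefore have
\begin{align*}
|tw(z)-z|\ge\max(\Im z,-\Re z)>0\quad\text{for all }t\ge0.
\end{align*}
Hence both sides of \eqref{mp} are analytic on $\Omega$. They agree at the negative rationals, so they agree on all of $\Omega$, which contains $\mC^+$.
\end{myproof}

\begin{thebibliography}{99}
\bibitem{baizhou} Z. Bai, W. Zhou, Large sample covariance matrices without independence structures in columns, Statist. Sinica 18 (2008) 425--442.
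\bibitem{bandeira} A. S. Bandeira, A. Lodhia, P. Rigollet, Mar\v{c}enko--Pastur law for Kendall's tau, Electron. Commun. Probab. 22 (2017), no. 32.
\bibitem{barvinok} A. Barvinok, Polynomial time algorithms to approximate permanents and mixed discriminants within a simply exponential factor, Random Structures Algorithms 14 (1999) 29--61.
\bibitem{bouchaud} J.-P. Bouchaud, P. Bousseyroux, T. Espana, M. Smerlak, Spectra of high-dimensional Spearman correlation matrices under scale-mixture dependence, arXiv:2607.25486 (2026).
\bibitem{chen} Y. Chen, A. J. Goldsmith, Y. C. Eldar, Backing off from infinity: performance bounds via concentration of spectral measure for random MIMO channels, arXiv:1312.2574 (2013).
\bibitem{dinh} T.-C. Dinh, D.-V. Vu, Large deviation theorem for random covariance matrices, arXiv:1707.07174 (2017).
\bibitem{dornemann} N. D\"ornemann, M. Fleermann, J. Heiny, Ties, tails and spectra: on rank-based dependency measures in high dimensions, arXiv:2508.14992 (2025).
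\bibitem{elkaroui} N. El Karoui, Concentration of measure and spectra of random matrices: applications to correlation matrices, elliptical distributions and beyond, Ann. Appl. Probab. 19 (2009) 2362--2405.
\bibitem{friedland} S. Friedland, B. Rider, O. Zeitouni, Concentration of permanent estimators for certain large matrices, Ann. Appl. Probab. 14 (2004) 1559--1576.
\bibitem{gz} A. Guionnet, O. Zeitouni, Concentration of the spectral measure for large matrices, Electron. Commun. Probab. 5 (2000) 119--136.
\bibitem{hoeffding} W. Hoeffding, Probability inequalities for sums of bounded random variables, J. Amer. Statist. Assoc. 58 (1963) 13--30.
\bibitem{li} Z. Li, C. Wang, Q. Wang, On eigenvalues of a high-dimensional Kendall's rank correlation matrix with dependence, arXiv:2109.13624 (2021).
\bibitem{liu} H. Liu, J. Lafferty, L. Wasserman, The nonparanormal: semiparametric estimation of high dimensional undirected graphs, J. Mach. Learn. Res. 10 (2009) 2295--2328.
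\bibitem{louart} C. Louart, R. Couillet, Concentration of measure and large random matrices with an application to sample covariance matrices, arXiv:1805.08295 (2018).
\bibitem{mp} V. A. Mar\v{c}enko, L. A. Pastur, Distribution of eigenvalues for some sets of random matrices, Math. USSR-Sb. 1 (1967) 457--483.
\bibitem{pisier} G. Pisier, Probabilistic methods in the geometry of Banach spaces, in: Probability and Analysis, Lecture Notes in Math. 1206, Springer, 1986, pp. 167--241.
\bibitem{silverstein} J. W. Silverstein, Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices, J. Multivariate Anal. 55 (1995) 331--339.
\bibitem{tulino} A. M. Tulino, S. Verd\'u, Random Matrix Theory and Wireless Communications, Now Publishers, 2004.
\bibitem{vaart} H. R. van der Vaart, A note on Wilks' internal scatter, Ann. Math. Statist. 36 (1965) 1308--1312.
\bibitem{wuwang} Z. Wu, C. Wang, Limiting spectral distribution of large dimensional Spearman's rank correlation matrices, arXiv:2112.12347 (2021).
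\bibitem{yaskovuniv} P. Yaskov, The universality principle for spectral distributions of sample covariance matrices, arXiv:1410.5190 (2014).
\bibitem{yaskovshort} P. Yaskov, A short proof of the Marchenko--Pastur theorem, C. R. Math. Acad. Sci. Paris 354 (2016) 319--322.
\bibitem{zhang} Q. T. Zhang, X. W. Cui, X. M. Li, Very tight capacity bounds for MIMO-correlated Rayleigh-fading channels, IEEE Trans. Wireless Commun. 4 (2005) 681--688.
\end{thebibliography}
\end{document}
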